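\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[square,authoryear]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\np}[1]{\|#1\|_\Phi}
\newcommand{\nt}[1]{\|#1\|_2}

\title{A Short Convergence Proof for\\ Target-Based Temporal-Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging the target network is a standard way to stabilize deep reinforcement learning. For policy evaluation with linear function approximation, Lee and He showed that the resulting \emph{averaging TD} algorithm converges almost surely, whatever the averaging speed. Their proof combines the ODE method with a spectral analysis of a nonsymmetric block matrix. We prove the same theorem by adding two one-step inequalities. The idea is to measure the online error in the Euclidean norm and the target error in the norm of the value function it represents. The only limit theorem needed is the convergence of nonnegative supermartingales.

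The same calculation gives an $\mathcal O(1/k)$ mean-square rate, and its ingredients also give short analyses of \emph{double TD} and \emph{periodic TD}.
\end{abstract}

\section{Introduction}
Deep Q-learning~\citep{mnih} and its actor-critic relatives~\citep{lillicrap} compute their regression targets from a lagging copy of the parameters. To study this device in a tractable setting, \citet{leehe} built it into temporal-difference (TD) learning~\citep{sutton} with linear function approximation. In their averaging TD algorithm, the online variable $\theta_k$ takes a TD step of size $\alpha_k$, and the target variable follows it according to
\[
\theta'_{k+1}=\theta'_k+\alpha_k\delta(\theta_k-\theta'_k).
\]
Their main convergence theorem states that, for every $\delta>0$, both variables converge almost surely to the TD fixed point $\theta^*$.

The difficulty is that the mean update of the pair $(\theta_k,\theta'_k)$, unlike that of standard TD, can point away from the solution in the Euclidean sense. The original proof therefore passes to a limiting ODE. It shows that the $2n\times 2n$ matrix of this ODE is Hurwitz, by reducing the eigenvalue problem to a family of complex $n\times n$ matrices and applying Lyapunov's theorem to them. It then returns to the iterates through the theorem of \citet{borkarmeyn}.

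In this paper, we replace these steps by a direct calculation with
\begin{equation}\label{eq:V}
V_k:=\nt{\theta_k-\theta^*}^2+\frac1\delta\|\Phi\theta'_k-\Phi\theta^*\|_D^2,
\end{equation}
where $\Phi$ is the feature matrix and $D$ holds the stationary distribution. We expand the square in the first term and use convexity in the second. The sum is $\E_k[V_{k+1}]\le(1-c\alpha_k)V_k+K\alpha_k^2$, which forces $V_k\to0$. This proves the theorem with no added hypothesis, and with no ODE, spectral analysis or separate proof that the iterates are bounded. The inequality also gives the finite-time bound that Lee and He left open. We then treat their other two algorithms with the same tools.

\textbf{Related work.} The closest work is \citet{leehe}, to which all three algorithms and Theorems~\ref{thm:A}--\ref{thm:P} are due. Theirs is the only earlier proof of Theorem~\ref{thm:A} that we know. Later analyses of averaged targets concern other algorithms or regimes. \citet{zyw} add projections and regularization to handle off-policy data. \citet{barakat} give asymptotic and finite-time results for an actor-critic method whose target moves on a slower time scale than its critic. \citet{saxena} give finite-time bounds for an average-reward actor-critic method in which the two may share a time scale. \citet{lee26} studies soft targets in linear Q-learning under joint spectral radius conditions.

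Our tools are classical. The use of stationarity in~\eqref{eq:cs} comes from \citet{tvr}, and Lemma~\ref{lem:step} is a two-variable form of the estimates with which \citet{brs} analyze standard TD. Lemma~\ref{lem:RS} is a special case of a theorem of \citet{rs}; \citet{zhang} uses the same case to avoid the ODE method for standard TD. Adding the energies of two coupled subsystems is the basic idea of dissipativity theory~\citep{willems}. What we contribute is the choice~\eqref{eq:V} and the resulting proof. A quadratic Lyapunov function could also be obtained by solving a Lyapunov equation, but that route needs the Hurwitz property first.

\section{Preliminaries}\label{sec:prelim}
This section recalls the setting of \citet{leehe}. We cite their results by the numbering of the arXiv version.

\paragraph{Notation} We write $\|v\|_D:=\sqrt{v^TDv}$, and $\E_k$ denotes expectation conditional on everything that precedes iteration $k$.

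\subsection{Markov Decision Process (MDP)}
Fix a finite MDP with discount factor $\gamma\in(0,1)$ and bounded random rewards, and fix a policy $\pi$. Let $P^\pi$ be the transition matrix under $\pi$, $R^\pi$ the vector of expected rewards, $d$ a stationary distribution of $P^\pi$, and $D:=\operatorname{diag}(d)$.

\begin{assumption}\label{as:d}
Every state $s$ has $d(s)>0$.
\end{assumption}
\begin{assumption}\label{as:iid}
Each update uses a sample $(s,a,r,s')$ drawn independently of the past, where $s\sim d$, $a\sim\pi(s,\cdot)$, and $r,s'$ are the reward and next state generated from $(s,a)$.
\end{assumption}

\subsection{Linear Function Approximation}
The value function is approximated by $\Phi\theta$, where $\theta\in\mathbb R^n$ and row $s$ of $\Phi$ is $\phi(s)^T$.
\begin{assumption}\label{as:rank}
The columns of $\Phi$ are linearly independent.
\end{assumption}
Assumptions~\ref{as:d}--\ref{as:rank} are in force throughout. Put
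\[
\np{u}:=\|\Phi u\|_D,\qquad \mu:=\lambda_{\min}(\Phi^TD\Phi)>0,\qquad F:=\max_s\nt{\phi(s)},
\]
so that $\np u^2\ge\mu\nt u^2$. Both $s$ and $s'$ have law $d$, and hence
\begin{equation}\label{eq:stat}
\E[(\phi(s)^Tu)^2]=\E[(\phi(s')^Tu)^2]=\np u^2 .
\end{equation}
The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:cs}
x^T\Phi^TDP^\pi\Phi y=\E[(\phi(s)^Tx)(\phi(s')^Ty)]\le\np x\np y .
\end{equation}

\subsection{TD-Learning with a Target Variable}
By~\eqref{eq:cs}, $x^T\Phi^TD(I-\gamma P^\pi)\Phi x\ge(1-\gamma)\np x^2>0$ for $x\ne0$. The TD fixed point
\[
\theta^*:=\big(\Phi^TD(I-\gamma P^\pi)\Phi\big)^{-1}\Phi^TDR^\pi
\]
is therefore well defined. Its definition says that the TD error $\zeta:=r+\gamma\phi(s')^T\theta^*-\phi(s)^T\theta^*$ satisfies $\E[\phi(s)\zeta]=0$. We set $K:=3F^2\E[\zeta^2]$.

For an online variable $\theta$ and a target variable $\theta'$, the sampled TD direction is
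\[
H(\theta,\theta'):=\phi(s)\big(r+\gamma\phi(s')^T\theta'-\phi(s)^T\theta\big).
\]
In terms of the errors $x=\theta-\theta^*$ and $y=\theta'-\theta^*$, it equals
\begin{equation}\label{eq:h}
h(x,y):=\phi(s)\big(\zeta+\gamma\phi(s')^Ty-\phi(s)^Tx\big).
\end{equation}
Step-sizes are deterministic. Initial values may be random, in which case we condition on them. Each iterate is then a bounded random vector, so all expectations below are finite.

\section{Averaging TD-Learning (A-TD)}
We begin with Algorithm~\ref{alg:A}, in which $\delta>0$ sets the speed of the target.

\begin{algorithm}[h!]
\caption{Averaging TD-Learning (A-TD)}\label{alg:A}
\begin{algorithmic}[1]
\State Choose any $\theta_0,\theta'_0\in\mathbb R^n$.
\For{$k=0,1,\ldots$}
\State Draw a sample $(s,a,r,s')$.
\State $\theta_{k+1}=\theta_k+\alpha_kH(\theta_k,\theta'_k)$
\State $\theta'_{k+1}=\theta'_k+\alpha_k\delta(\theta_k-\theta'_k)$
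\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\citealp[Theorem~1]{leehe}}]\label{thm:A}
Let $\delta>0$ be arbitrary, and suppose that
\begin{equation}\label{eq:RM}
\alpha_k>0,\qquad\sum_{k=0}^\infty\alpha_k=\infty,\qquad\sum_{k=0}^\infty\alpha_k^2<\infty .
\end{equation}
Then the A-TD iterates satisfy $\theta_k\to\theta^*$ and $\theta'_k\to\theta^*$ almost surely.
\end{theorem}

The original statement assumes an ergodic chain, of which we need only the stationarity of $d$. The complete proof is in Appendix~\ref{app:A}. It shows that the quantity~\eqref{eq:V} obeys
\begin{equation}\label{eq:drift}
\E_k[V_{k+1}]\le(1-c\alpha_k)V_k+K\alpha_k^2,\qquad c:=\tfrac12(1-\gamma)\min\{\mu,\delta\},
\end{equation}
whenever
\begin{equation}\label{eq:small}
\delta\alpha_k\le1\qquad\text{and}\qquad6F^2\alpha_k\le1-\gamma .
\end{equation}

\begin{remark}\label{rem:weight}
The target error has to be weighted. With one state and $\phi=1$, the mean direction of $(x,y)$ is given by $A=\left[\begin{smallmatrix}-1&\gamma\\ \delta&-\delta\end{smallmatrix}\right]$. The matrix $A+A^T$ is negative definite only if $(\gamma+\delta)^2<4\delta$, which fails for both small and large $\delta$. The online step suggests the right weight: it changes $\nt x^2$ by an amount controlled by $\np x$ and $\np y$. The target step is a convex combination and can be estimated in any norm, so we estimate it in $\np\cdot$.
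\end{remark}

Since~\eqref{eq:drift} is not asymptotic, it also yields a rate. The proof is in Appendix~\ref{app:rate}.

\begin{proposition}\label{prop:rate}
Run A-TD with $\alpha_k=2/(c(k+m))$, where $m\ge2$ is large enough that $\alpha_0$ satisfies~\eqref{eq:small}. Then, for all $k\ge0$,
\[
\E\Big[\nt{\theta_k-\theta^*}^2+\frac1\delta\np{\theta'_k-\theta^*}^2\Big]\le\frac{mV_0+4K/c^2}{k+m}.
\]
\end{proposition}

\section{Double TD-Learning (D-TD)}
In double TD, each variable serves as the target of the other:
\begin{equation}\label{eq:D}
\begin{aligned}
\theta_{k+1}&=\theta_k+\alpha_kb_k\big(H(\theta_k,\theta'_k)+\delta(\theta'_k-\theta_k)\big),\\
\theta'_{k+1}&=\theta'_k+\alpha_kb'_k\big(H(\theta'_k,\theta_k)+\delta(\theta_k-\theta'_k)\big).
\end{aligned}
\end{equation}
The pair $(b_k,b'_k)\in\{0,1\}^2$ is drawn independently of the past and the current sample, with fixed means $p,q>0$. The parallel version has $b_k=b'_k=1$, and the randomized version has $b'_k=1-b_k$.\footnote{Algorithm~5 of \citet{leehe} prints the coupling of the randomized version with the opposite sign. We use the sign of their Algorithm~3, which is the one analyzed in their proofs for both versions.}

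\begin{theorem}[{\citealp[Theorems~2 and~4]{leehe}}]\label{thm:D}
Let $\delta\ge0$ and assume~\eqref{eq:RM}. Then the iterates~\eqref{eq:D} satisfy $\theta_k\to\theta^*$ and $\theta'_k\to\theta^*$ almost surely.
\end{theorem}

The original argument takes the symmetric part of the A-TD matrix to be negative definite, which can fail by Remark~\ref{rem:weight}. The direct proof in Appendix~\ref{app:D} avoids that step. It again ends in an inequality of the form~\eqref{eq:drift}, so the $\mathcal O(1/k)$ rate carries over.

\section{Periodic TD-Learning (P-TD)}
Periodic TD holds the target at $\theta_k$ throughout cycle $k$:
\[
\theta_{k,0}=\theta_k,\qquad
\theta_{k,t+1}=\theta_{k,t}+\beta_tH(\theta_{k,t},\theta_k)\quad(0\le t<L_k),\qquad
\theta_{k+1}=\theta_{k,L_k}.
\]
Let $\theta^*_{k+1}$ minimize $\|R^\pi+\gamma P^\pi\Phi\theta_k-\Phi\theta\|_D^2$ over $\theta$, and put $\lambda:=\lambda_{\max}(\Phi^TD\Phi)$.

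\begin{theorem}[{cf.\ \citealp[Theorem~3]{leehe}}]\label{thm:P}
If $\E[\nt{\theta_k-\theta_k^*}^2]\le\varepsilon_k$ for $1\le k\le T$, then
\[
\E[\np{\theta_T-\theta^*}]\le\gamma^T\np{\theta_0-\theta^*}+\sqrt\lambda\sum_{k=1}^T\gamma^{T-k}\sqrt{\varepsilon_k}.
\]
For $\tau>0$, the probability that $\np{\theta_T-\theta^*}\ge\tau$ is at most this bound divided by $\tau$.
\end{theorem}

We include this result for completeness; the contraction argument behind it is that of Lee and He. We write the norm conversion constant as $\sqrt\lambda\le\nt\Phi\sqrt{\max_sd(s)}$, and we keep the term $k=T$, which their proof produces but their statement omits. Their sample complexity has a much longer derivation. For one explicit step-size rule, our lemmas give the same order in a few lines.

\begin{proposition}[Sample Complexity]\label{prop:P}
Let $\beta_t=2/(\mu t+12F^2)$ and $L_k=L\ge336\lambda F^2/(\mu^2(1-\gamma)^2)$. Then
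\[
\big(\E[\np{\theta_T-\theta^*}^2]\big)^{1/2}\le\Big(\frac{1+\gamma}2\Big)^T\np{\theta_0-\theta^*}+\frac{4}{(1-\gamma)\mu}\sqrt{\frac{\lambda K}{L}} .
\]
In particular, error $\epsilon$ is reached with $TL=\mathcal O(\epsilon^{-2}\ln(1/\epsilon))$ samples.
\end{proposition}

Both statements are proved in Appendix~\ref{app:P}.

\section{Conclusion}
Once the online and target errors are measured in different norms, the convergence of averaging TD at every averaging speed follows from Cauchy--Schwarz, convexity and one supermartingale. Two natural next steps are (1) to combine~\eqref{eq:V} with mixing arguments for Markovian samples, and (2) to look for an analogue in off-policy learning, where~\eqref{eq:stat} fails.

\begin{thebibliography}{99}
\bibitem[Barakat et~al.(2022)]{barakat} A.~Barakat, P.~Bianchi, and J.~Lehmann. Analysis of a target-based actor-critic algorithm with linear function approximation. In \emph{AISTATS}, 2022. arXiv:2106.07472.
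\bibitem[Bhandari et~al.(2018)]{brs} J.~Bhandari, D.~Russo, and R.~Singal. A finite time analysis of temporal difference learning with linear function approximation. In \emph{COLT}, 2018. arXiv:1806.02450.
\bibitem[Borkar and Meyn(2000)]{borkarmeyn} V.~S. Borkar and S.~P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. \emph{SIAM J. Control Optim.}, 38(2):447--469, 2000.
\bibitem[Bottou et~al.(2018)]{bottou} L.~Bottou, F.~E. Curtis, and J.~Nocedal. Optimization methods for large-scale machine learning. \emph{SIAM Review}, 60(2):223--311, 2018.
\bibitem[Lee(2026)]{lee26} D.~Lee. Target updates may stabilize linear Q-learning: Periodic and soft dynamics. arXiv:2606.02645, 2026.
\bibitem[Lee and He(2019)]{leehe} D.~Lee and N.~He. Target-based temporal-difference learning. In \emph{ICML}, 2019. arXiv:1904.10945.
\bibitem[Lillicrap et~al.(2016)]{lillicrap} T.~P. Lillicrap et~al. Continuous control with deep reinforcement learning. In \emph{ICLR}, 2016.
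\bibitem[Mnih et~al.(2015)]{mnih} V.~Mnih et~al. Human-level control through deep reinforcement learning. \emph{Nature}, 518:529--533, 2015.
\bibitem[Robbins and Siegmund(1971)]{rs} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.
\bibitem[Saxena et~al.(2023)]{saxena} N.~Saxena et~al. Off-policy average reward actor-critic with deterministic policy search. In \emph{ICML}, 2023. arXiv:2305.12239.
\bibitem[Sutton(1988)]{sutton} R.~S. Sutton. Learning to predict by the methods of temporal differences. \emph{Machine Learning}, 3:9--44, 1988.
\bibitem[Tsitsiklis and Van~Roy(1997)]{tvr} J.~N. Tsitsiklis and B.~Van~Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control}, 42(5):674--690, 1997.
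\bibitem[Willems(1972)]{willems} J.~C. Willems. Dissipative dynamical systems, part I: General theory. \emph{Arch. Rational Mech. Anal.}, 45:321--351, 1972.
\bibitem[Zhang(2025)]{zhang} S.~Zhang. Towards formalizing reinforcement learning theory: A Robbins-Siegmund approach. arXiv:2511.03618, 2025.
\bibitem[Zhang et~al.(2021)]{zyw} S.~Zhang, H.~Yao, and S.~Whiteson. Breaking the deadly triad with a target network. In \emph{ICML}, 2021. arXiv:2101.08862.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\huge Appendix}\end{center}

\section{Proof of Theorem~\ref{thm:A}}\label{app:A}
We first record two standard facts, with their proofs.

\begin{lemma}\label{lem:step}
For all $x,y\in\mathbb R^n$,
\[
x^T\E[h(x,y)]\le\gamma\np x\np y-\np x^2,\qquad
\E[\nt{h(x,y)}^2]\le K+3F^2(\np x^2+\np y^2).
\]
\end{lemma}
\begin{proof}
For the first bound, take expectations in~\eqref{eq:h} and use $\E[\phi(s)\zeta]=0$, \eqref{eq:stat} and~\eqref{eq:cs}. For the second, apply~\eqref{eq:stat} to $\nt{h(x,y)}^2\le3F^2\big(\zeta^2+(\phi(s')^Ty)^2+(\phi(s)^Tx)^2\big)$.
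\end{proof}

\begin{lemma}[\citealp{rs}]\label{lem:RS}
Assume~\eqref{eq:RM}, and let $c>0$ and $K\ge0$. If a nonnegative, integrable, adapted sequence satisfies $\E_k[V_{k+1}]\le(1-c\alpha_k)V_k+K\alpha_k^2$ for all $k\ge k_0$, then $V_k\to0$ almost surely.
\end{lemma}
\begin{proof}
The sequence
\[
V_k+c\sum_{j=k_0}^{k-1}\alpha_jV_j+K\sum_{j=k}^\infty\alpha_j^2,\qquad k\ge k_0,
\]
is a nonnegative supermartingale, so it almost surely has a finite limit. On that event $\sum_j\alpha_jV_j<\infty$, and therefore $V_k$ converges. Its limit is $0$ because $\sum_j\alpha_j=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Put $x_k:=\theta_k-\theta^*$, $y_k:=\theta'_k-\theta^*$ and $S_k:=\np{x_k}^2+\np{y_k}^2$, and recall that $V_k=\nt{x_k}^2+\delta^{-1}\np{y_k}^2$. Since $\alpha_k\to0$, condition~\eqref{eq:small} holds for all large $k$. Fix such a $k$.

The online step is $x_{k+1}=x_k+\alpha_kh(x_k,y_k)$. Expanding the square, and using Lemma~\ref{lem:step} with $2\np{x_k}\np{y_k}\le S_k$, we get
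\begin{equation}\label{eq:online}
\E_k[\nt{x_{k+1}}^2]\le\nt{x_k}^2+\alpha_k\big(\gamma S_k-2\np{x_k}^2\big)+\alpha_k^2(K+3F^2S_k).
\end{equation}
The target step is $y_{k+1}=(1-\alpha_k\delta)y_k+\alpha_k\delta x_k$. By convexity of $\np\cdot^2$,
\begin{equation}\label{eq:target}
\delta^{-1}\np{y_{k+1}}^2\le\delta^{-1}\np{y_k}^2+\alpha_k\big(\np{x_k}^2-\np{y_k}^2\big).
\end{equation}
Adding~\eqref{eq:online} and~\eqref{eq:target} gives
\[
\E_k[V_{k+1}]\le V_k-\alpha_k(1-\gamma-3F^2\alpha_k)S_k+K\alpha_k^2 .
\]
Since $3F^2\alpha_k\le(1-\gamma)/2$ and $S_k\ge\min\{\mu,\delta\}V_k$, this implies~\eqref{eq:drift}. By Lemma~\ref{lem:RS}, $V_k\to0$ almost surely, that is, $x_k\to0$ and $y_k\to0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}
We use an induction familiar from stochastic gradient descent~\citep[Theorem~4.7]{bottou}.

\begin{lemma}\label{lem:rate}
Let $c>0$, $K\ge0$, $m\ge2$ and $\alpha_k=2/(c(k+m))$. If $v_k\ge0$ and $v_{k+1}\le(1-c\alpha_k)v_k+K\alpha_k^2$ for $k\ge0$, then $v_k\le M/(k+m)$, where $M:=mv_0+4K/c^2$.
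\end{lemma}
\begin{proof}
The case $k=0$ is clear. If the bound holds at $k$, then with $t=k+m\ge2$,
\[
v_{k+1}\le\Big(1-\frac2t\Big)\frac Mt+\frac M{t^2}=\frac{M(t-1)}{t^2}\le\frac M{t+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
The step-sizes decrease, so~\eqref{eq:small} and hence~\eqref{eq:drift} hold for every $k$. Apply Lemma~\ref{lem:rate} to $v_k=\E[V_k]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:D}}\label{app:D}
Define $x_k,y_k,S_k$ as in Appendix~\ref{app:A}, and put
\[
U_k:=\frac{\nt{x_k}^2}p+\frac{\nt{y_k}^2}q,\qquad
u:=h(x_k,y_k)+\delta(y_k-x_k),\qquad
u':=h(y_k,x_k)+\delta(x_k-y_k).
\]
Averaging over $b_k$ and $b'_k$ cancels the weights $1/p$ and $1/q$ in the increments, so
\[
\E_k[U_{k+1}]=U_k+2\alpha_k\E_k[x_k^Tu+y_k^Tu']+\alpha_k^2\E_k[\nt u^2+\nt{u'}^2].
\]
Lemma~\ref{lem:step}, applied to $(x_k,y_k)$ and to $(y_k,x_k)$, gives
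\begin{align*}
\E_k[x_k^Tu+y_k^Tu']&\le-(1-\gamma)S_k-\delta\nt{x_k-y_k}^2,\\
\E_k[\nt u^2+\nt{u'}^2]&\le4K+12F^2S_k+4\delta^2\nt{x_k-y_k}^2 .
\end{align*}
For all large $k$ we have $2\delta\alpha_k\le1$ and $12F^2\alpha_k\le1-\gamma$, and then
\[
\E_k[U_{k+1}]\le U_k-(1-\gamma)\alpha_kS_k+4K\alpha_k^2
\le\big(1-(1-\gamma)\mu\min\{p,q\}\alpha_k\big)U_k+4K\alpha_k^2 .
\]
By Lemma~\ref{lem:RS}, $U_k\to0$ almost surely.\qed

\section{Proofs of Theorem~\ref{thm:P} and Proposition~\ref{prop:P}}\label{app:P}
\begin{proof}[Proof of Theorem~\ref{thm:P}]
Put $x_k:=\theta_k-\theta^*$ and $z_k:=\theta^*_{k+1}-\theta^*$. The normal equation for $\theta^*_{k+1}$ is $\E_k[h(z_k,x_k)]=0$. The first bound of Lemma~\ref{lem:step} therefore gives $\np{z_k}\le\gamma\np{x_k}$, and so
\begin{equation}\label{eq:outer}
\np{x_{k+1}}\le\gamma\np{x_k}+\sqrt\lambda\,\nt{\theta_{k+1}-\theta^*_{k+1}} .
\end{equation}
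The last norm has expectation at most $\sqrt{\varepsilon_{k+1}}$. Taking expectations and iterating proves the first claim. The second is Markov's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:P}]
Condition on the start of cycle $k$, and keep the notation above. For a fixed vector $e$, the normal equation gives $\E_k[h(z_k+e,x_k)]=-\Phi^TD\Phi e$. Lemma~\ref{lem:step} and $\np{z_k}\le\np{x_k}$ give
\[
\E_k[\nt{h(z_k+e,x_k)}^2]\le K+9F^2\np{x_k}^2+6F^2\np e^2 .
\]
The inner error $e_t:=\theta_{k,t}-\theta^*_{k+1}$ satisfies $e_{t+1}=e_t+\beta_th(z_k+e_t,x_k)$. Expanding the square and using $6F^2\beta_t\le1$, we obtain
\[
\E_k[\nt{e_{t+1}}^2]\le(1-\mu\beta_t)\E_k[\nt{e_t}^2]+(K+9F^2\np{x_k}^2)\beta_t^2 .
\]
Also $\nt{e_0}^2=\nt{x_k-z_k}^2\le4\np{x_k}^2/\mu$. Apply Lemma~\ref{lem:rate} with $c=\mu$ and $m=12F^2/\mu$, noting that $m\ge12$ because $\mu\le F^2$ by~\eqref{eq:stat}. This yields
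\[
\E_k[\nt{e_L}^2]\le\frac{4K+84F^2\np{x_k}^2}{\mu^2L}.
\]
Let $w_k:=(\E[\np{x_k}^2])^{1/2}$. By~\eqref{eq:outer}, Minkowski's inequality and the lower bound on $L$,
\[
w_{k+1}\le\gamma w_k+\sqrt{\frac{\lambda(4K+84F^2w_k^2)}{\mu^2L}}
\le\frac{1+\gamma}2\,w_k+\frac2\mu\sqrt{\frac{\lambda K}L}.
\]
Iterating gives the stated bound. Error $\epsilon$ is then reached with $T=\mathcal O(\ln(1/\epsilon))$ and $L=\mathcal O(\epsilon^{-2})$.
\end{proof}

\end{document}
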